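# Planner Calls for Universal Counterfactual Scenarios: Nearly Tight Bounds for Finite Horizons and a Protected Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal counterfactual scenario is a cheapest set of precondition edits after which a planning problem is solvable and all its plans satisfy an LTL$_f$ formula. We study how many planner calls are needed to find one when the problem has finite horizon $h$ and a given plan must remain valid. Let $K$ be the edit budget, $n=\max\{K,h,2\}$ and $\mu(K)=2^{\sqrt{2\log_2K}}=K^{o(1)}$.

For every fixed formula, a simple counterexample-guided loop finds an optimum with $2^{O(\mu(K)\log^3n)}$ calls, whichever plans the planner returns. This is nearly tight. For one fixed formula and infinitely many $K$, every deterministic black-box algorithm needs $2^{\mu(K)/4}$ calls, even when $h\le K$. For every fixed formula and $\varepsilon>0$, polynomially many calls give a $(1+\varepsilon)$-approximation. With $K$ and $h$ in unary and the formula fixed, the exact problem is solvable in subexponential time with an NP oracle, yet can be $\Sigma_2^p$-hard under quasi-polynomial reductions.

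## 1 Introduction

Gigante, Leofante and Micheli (2025) proposed explaining a planning problem by the smallest change that gives its plans a desired temporal property. Their most demanding variant edits action preconditions until *all* plans comply. They suggested that existing planners, combined with techniques from model repair, could be used to compute counterfactual scenarios.

There is a natural way to try this. One proposes a cheapest repair for the violations seen so far, asks a planner for another violation, and repeats. The general bound on the number of rounds is exponential in the number of edits. The problem also has the form "some repair blocks every violating plan", which suggests that exponentially many calls are unavoidable.

**Contributions.** We show that far fewer calls suffice, and we determine their number up to a polylogarithmic factor in the exponent. We assume that executions have at most $h$ steps and that a designated plan is protected. Further transitions may be protected to express plausibility. For fixed formulas and $h$ polynomial in the budget $K$, the worst-case number of deterministic calls is

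$$2^{\,2^{(1+o(1))\sqrt{2\log_2K}}}.$$

The upper bound holds for every formula, and a single formula attains it. We also give an approximation scheme with polynomially many calls.

The main tool is a theorem on acyclic graphs. Suppose that a graph is repeatedly cut with $k$ nodes and then extended by $w$ disjoint paths that avoid the cut. We bound the number of repetitions with an exponent governed by the ratio $k/w$, rather than by $k$.

**Related work.** The loop follows the implicit hitting set approach (Moreno-Centeno and Karp 2013). Hitting sets, and plans that must remain valid, are used in model repair (Lin, Grastien and Bercher 2023; Lin et al. 2025). Pozanco et al. (2026) make tasks unsolvable by branching on counterexample plans, using syntactic edits. In our setting such branching takes about $h^K$ calls. Frankl's (1982) skew two-families theorem bounds the counterexamples in the loop by $\binom{K+h}{K}$.

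We use generic path weights (Mason 1972) and the tensor method behind cut-covering sets (Kratsch and Wahlström 2020). The closest result is the quadratic vertex sparsifier for acyclic graphs of He, Li and Wahlström (2021), of which our Theorem 1(a) is an incremental relative. Fault-tolerant subgraphs (Baswana, Choudhary and Roditty 2018; Bansal et al. 2024) allow additional deletions, but their size bounds are exponential in the number of deletions. For Theorem 1(b) we borrow colour coding (Alon, Yuster and Zwick 1995) and the least-degree pivot rule of Beckermann and Labahn (1994).

**Structure of the paper.** Sections 2 and 3 give an example and background. Section 4 defines repairs and the loop. Section 5 proves the graph theorem, and Section 6 derives the bounds. Sections 7 and 8 discuss their scope.

## 2 A motivating example

**Example 1.** A truck can reach a shop by a motorway or by a detour of $h$ legs through villages. Each leg offers two roads. The user wants to keep the motorway plan and enforce $\Box\neg\mathtt{village}$. There are $2^h$ violating plans.

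After each counterexample, we choose a cheapest set of closures that blocks every violating plan made of roads seen so far. Each further counterexample must reveal a new road. After at most $h+1$ counterexamples we obtain an optimum, which closes both roads of one leg.

When states record earlier choices, there are exponentially many transitions, and this counting argument gives no useful bound. The repair problem is also more than a minimum cut.

**Example 2.** In a larger road network, the user requires

$$\Box(\mathtt{farm}\to\Box\neg\mathtt{bakery})\ \land\ \Box(\mathtt{harbour}\to\Box\neg\mathtt{dairy}).$$

One closure can serve both requirements. A closure forced by the first can therefore decide which part of the state space remains relevant to the second. Equally cheap candidates may each expose a different unexplored violation.

Our results measure how often this can happen.

## 3 Preliminaries

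A planning problem $P=\langle F,A,I,G\rangle$ has Boolean fluents, actions, an initial state and a goal. Preconditions and the goal are propositional formulas, and effects assign constants to fluents. A *transition* is a pair of a reachable state and an action applicable in it. A plan is *violating* if it is valid and its state sequence falsifies the LTL$_f$ formula $\psi$. We assume that the empty plan is not violating, since otherwise no precondition edit can help.

**Definition 1 (Horizon).** $P$ has **horizon** $h\ge1$ if every action sequence executable from $I$ has at most $h$ actions.

Problems with a bounded step counter are examples. The reachable state graph is then acyclic, so all plans are loop-free.

Following Gigante, Leofante and Micheli (2025), an edit in $C_{act}$ adds one state to one precondition or removes one state from it. A *universal counterfactual scenario* is a problem, obtained by the fewest edits, that has a plan and has no violating plan. $\mathrm{CSEP}_\forall(C_{act})$ asks whether $K$ edits suffice.

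Fix a nondeterministic automaton for $\neg\psi$ with $q$ states (De Giacomo and Vardi 2013). Throughout, $K\ge1$, $\log$ is binary, and

$$n=\max\{K,h,q,2\},\qquad \mu(K)=2^{\sqrt{2\log K}}.$$

## 4 Scenarios with Protected Transitions

Let $U$ be a set of *protected* transitions.

**Definition 2 (Repair).** A **repair** of a set $X$ of transitions is a set of unprotected transitions that meets every violating plan contained in $X$. A repair of $P$ is a repair of the set of all its transitions.

**Proposition 1.**

1. If $U$ contains a valid plan, the minimum repairs of $P$ give exactly the cheapest universal scenarios among those that disable no transition of $U$.
2. If $U=\emptyset$ and $P$ has $K+1$ transition-disjoint plans, then $\mathrm{CSEP}_\forall(C_{act})$ holds for budget $K$ exactly when $P$ has a repair of size at most $K$.

*Proof.* The transitions disabled by any admissible scenario form a repair. Conversely, disabling a repair $Z$ takes $|Z|$ edits and removes all violating plans. In both cases some plan survives. ∎

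If $U$ consists of one plan and a repair exists, then disabling all other transitions that leave the states of this plan is a repair. The optimum is then at most $(h+1)|A|$.

**Algorithm 1: Counterexample-guided repair**

1. Set $X\gets\emptyset$.
2. Compute a minimum repair $Z$ of $X$. If none has size at most $K$, report that the budget is insufficient.
3. Ask the planner for a violating plan that avoids $Z$. If there is none, return $Z$.
4. Add the transitions of this plan to $X$ and go to step 2.

Every repair of $P$ is a repair of $X$, so both outputs are correct and a returned repair is minimum. Note that step 2 also blocks violating plans assembled from pieces of different counterexamples.

For the analysis we use a product graph $D$. Its nodes are pairs $(e,p)$, where $e$ is a transition and $p$ is an automaton state reached after reading the target of $e$. There is an arc $(e,p)\to(e',p')$ if $e'$ starts where $e$ ends and the automaton can move from $p$ to $p'$ on the target of $e'$. Every node of a protected transition is replaced by $K+1$ twins.

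Let $S_0$ be the nodes that can start a run from $I$. Let $T_0$ be the nodes whose transition ends in a goal state and whose automaton state is accepting. The $S_0$–$T_0$ paths project onto exactly the violating plans. The graph $D$ is acyclic, and its paths have at most $h$ nodes. We write $D[X]$ for the nodes of the transitions in $X$. *Disjoint* paths always means node-disjoint paths.

**Lemma 1.** Let $Z$ be a minimum repair of $X$ with $|Z|\le K$, and let $Q\subseteq X$. Then $D[X\setminus(Z\cap Q)]$ contains $|Z\setminus Q|$ disjoint $S_0$–$T_0$ paths.

*Proof.* Otherwise Menger's theorem gives an inclusion-minimal cut with fewer than $|Z\setminus Q|$ nodes. It contains no protected node, since such a node would have an uncut twin. Its transitions and $Z\cap Q$ form a repair of $X$ smaller than $Z$. ∎

## 5 Chains of Cuts and Flows

In this section $D$ is any finite acyclic graph whose paths have at most $h$ nodes. Fix a depth function with values in $\{1,\dots,h\}$ that strictly increases along arcs.

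We are given an integer $W\ge1$ and $N$ node sets called *ports*. A *port set* is a union of ports. For port sets $S,T$ and a node set $H$, let $\kappa(H)$ be the maximum number of disjoint $S$–$T$ paths inside $H$.

**Definition 3 (Steps).** Let $H\subseteq H'$ be node sets and $u\ge1$ an integer.

- The pair is a **flow step** if $\kappa(H)<\min\{\kappa(H'),W\}$ for some port sets.
- The pair is a **$u$-step** if there are port sets, an integer $1\le w\le W$ and a node set $Z$ with $|Z|\le uw$, such that $\kappa(H\setminus Z)=0$ and $\kappa(H'\setminus Z)\ge w$.

**Theorem 1.** Let $H_0\subseteq\dots\subseteq H_L$.

(a) If all consecutive pairs are flow steps, then $L\le(NW)^2$.

(b) If all consecutive pairs are $u$-steps, then $L\le N^2(2uWh)^{O(u\log 2h)}$.

The sets $S,T,Z$ and the number $w$ may change from step to step. We define a bounded rank function and show that steps increase it. First we find a cut that contains many new nodes.

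**Definition 4 (Witness).** A **witness** for $H\subseteq H'$ consists of port sets $S,T$, a set $J$ with $H\subseteq J\subseteq H'$, and disjoint sets $Y\subseteq J\setminus H$ and $B\subseteq J$, such that:

1. $1\le|Y|\le W$, and $Y\cup B$ meets every $S$–$T$ path in $J$;
2. $J$ contains disjoint $S$–$T$ paths $\pi_y$, for $y\in Y$, where $\pi_y$ meets $Y\cup B$ exactly in $y$.

**Lemma 2.** Every $u$-step has a witness with $|B|\le(u+1)W$ and $|B|\le2(u+1)\ln(2h)\,|Y|$.

*Proof.* Choose a minimal $\Gamma$ with $H\setminus Z\subseteq\Gamma\subseteq H'\setminus Z$ and $\kappa(\Gamma)\ge w$. Then $\kappa(\Gamma)=w$. Call the nodes outside $H$ *new*. For a family $\mathcal P$ of disjoint $S$–$T$ paths in $\Gamma$, let $\nu(\mathcal P)$ count its new nodes. Each path has between $1$ and $h$ of them. Put

$$g(\theta)=\max_{\mathcal P}\bigl(\theta|\mathcal P|-\nu(\mathcal P)\bigr).$$

Then $g(1)=0$ and $g(2h)/(2h)\ge w/2$. The function $g$ is continuous and piecewise linear. Away from its breakpoints, $g(\theta)/\theta$ has derivative $\nu(\mathcal P)/\theta^2$ for a maximising $\mathcal P$. Integrating over $[1,2h]$ gives a value $\theta$ and a maximiser $\mathcal P$ with

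$$\frac{\nu(\mathcal P)}{\theta}\ge\frac{w}{2\ln 2h}.$$

The maximisation is a minimum-cost flow problem with unit node capacities, so $\mathcal P$ is also optimal for its path-packing linear relaxation. Duality and complementary slackness give prices $p_v\ge0$ that vanish off the paths of $\mathcal P$. If $v$ is given length $\ell(v)=p_v+[v\text{ is new}]$, then every $S$–$T$ path in $\Gamma$ has length at least $\theta$, with equality for the paths of $\mathcal P$.

Let $\Gamma'$ consist of $H\setminus Z$ and the nodes of $\mathcal P$. Let $\delta(v)$ be the least length of a path in $\Gamma'$ from $S$ to $v$, not counting $v$. For $\tau\in[0,\theta)$, put

$$C_\tau=\{v\in\Gamma':\delta(v)\le\tau<\delta(v)+\ell(v)\}.$$

Every $S$–$T$ path in $\Gamma'$ meets $C_\tau$, at its first node with $\delta(v)+\ell(v)>\tau$. Nodes of $C_\tau$ have positive length, so they lie on $\mathcal P$. The paths of $\mathcal P$ are shortest, so each meets $C_\tau$ exactly once.

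For uniform $\tau$, each new node of $\mathcal P$ belongs to $C_\tau$ with probability at least $1/\theta$. Choose $\tau$ so that $C_\tau$ has at least $w/(2\ln2h)$ new nodes. Take $J=H\cup\Gamma'$, $Y=C_\tau\setminus H$ and $B=H\cap(Z\cup C_\tau)$. This is a witness, and $|B|\le(u+1)w$. ∎

**The rank function.** Fix an integer $d\ge0$ and a colouring of the nodes with $R$ colours in which nodes of different depths have different colours. A *channel* is a port together with an index in $\{1,\dots,W\}$.

Introduce a variable $x_{v'v}$ for each arc $v'\to v$, and a variable $x_{cv}$ for each channel $c$ and node $v$ in its port. We say that these variables *enter* $v$. If a path $\pi$ starts at a node $v$ in the port of $c$, let $x_c^\pi$ be the product of $x_{cv}$ and the variables of its arcs. For $v\in H$, define a vector indexed by channels $c$ and sets $M$ of at most $d$ colours:

$$\alpha^H_v(c,M)=\sum_\pi x_c^\pi.$$

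The sum is over the paths in $H$ from the port of $c$ to $v$ that contain every colour of $M$. Define $\beta^H_v$ in the same way in the reversed graph, with a second set of variables. Over the field $\mathbb F$ of rational functions in all variables with rational coefficients, put

$$\rho(H)=\operatorname{rank}\{\alpha^H_v\otimes\beta^H_v:v\in H\}\le\bigl(NW(R+1)^d\bigr)^2.$$

Setting variables to zero cannot increase the rank of a polynomial matrix. Hence $\rho$ is monotone in $H$.

Now fix a witness. Let $\tilde\alpha_v$ be $\alpha^J_v$ with the variables of arcs leaving $Y$ set to zero. Call $v\in J$ *live* if some path from $S$ to $v$ in $J\setminus B$ meets $Y$ at most in $v$. A linear functional is *sound* if it vanishes on $\tilde\alpha_v$ for every $v\in J$ that is not live. A node $y\in Y$ is *detected from $S$* if some sound functional is nonzero on $\tilde\alpha_y$. Define $\tilde\beta_v$ and *detected from $T$* symmetrically.

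**Lemma 3.** If some $y\in Y$ is detected from both $S$ and $T$, then $\rho(H')>\rho(H)$.

*Proof.* Let $\lambda,\lambda'$ be the two functionals. No node outside $Y$ is live in both directions, since this would give an $S$–$T$ path in $J$ avoiding $Y\cup B$. Thus $\lambda\otimes\lambda'$ vanishes on $\tilde\alpha_v\otimes\tilde\beta_v$ for all $v\in H$, but not for $v=y$. Therefore

$$\rho(H')\ge\rho(J)\ge1+\operatorname{rank}\{\tilde\alpha_v\otimes\tilde\beta_v:v\in H\}\ge1+\rho(H).$$

For the last inequality, set to zero all variables that involve a node outside $H$. ∎

The next lemma is where the ratio between cut size and flow appears. We build $|Y|$ functionals at once, and each node of $B$ raises the degree of only one of them.

**Lemma 4.** Suppose that $d\ge2|B|/|Y|$ and that no node of $B$ shares a colour with a node of a path $\pi_y$. Then more than half of $Y$ is detected from $S$.

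*Proof.* A *test* $\lambda$ assigns to each channel $c$ a multilinear polynomial $\lambda_c$ over $\mathbb F$, with one indeterminate for each colour. Its degree is the largest degree of these polynomials. Let $\lambda_c(\pi)$ be the value of $\lambda_c$ at the indicator vector of the colours on $\pi$. Let $\lambda[c]$ be the constant term of $\lambda_c$, and put

$$\lambda[v]=\sum_c\sum_\pi x_c^\pi\,\lambda_c(\pi),$$

where $\pi$ ranges over the paths counted in $\tilde\alpha_v(c,\emptyset)$. For a test of degree at most $d$, this is a linear functional applied to $\tilde\alpha_v$. If $v\in J$ has depth $t$ and $\lambda$ uses only colours of smaller depth, then

$$\lambda[v]=\sum_{c:\ v\text{ in the port of }c}x_{cv}\lambda[c]+\sum_{v'\in J\setminus Y:\ v'\to v}x_{v'v}\lambda[v'].\tag{1}$$

Choose distinct channels $c_y$, for $y\in Y$, such that the port of $c_y$ lies in $S$ and contains the first node of $\pi_y$. This is possible because $|Y|\le W$. The *frontier* of $y$ at stage $t$ is the last node of depth at most $t$ on the part of $\pi_y$ ending at $y$. If there is no such node, the frontier is $c_y$.

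We maintain $|Y|$ tests supported on the chosen channels. After stage $t$ they satisfy four conditions:

1. They use only colours of depth at most $t$, and their coefficients involve only variables entering nodes of depth at most $t$.
2. They vanish at all non-live nodes of $J$ of depth at most $t$.
3. The matrix of their values at the frontiers is nonsingular.
4. Their degrees sum to at most the number of nodes of $B$ of depth at most $t$.

At stage $0$, the test for $y$ is the constant $1$ on $c_y$ and zero elsewhere.

At stage $t$, first advance the frontiers. By (1) and condition 1, the new determinant is a polynomial in the variables entering depth $t$. Set the variables leading from old frontiers to their new frontiers to one, and the other variables entering depth $t$ to zero. This gives the old determinant, so condition 3 still holds.

A non-live node of depth $t$ outside $B$ is not in $S$ and has no live predecessor outside $Y$. By (1), all tests already vanish there.

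Next consider each $z\in B$ of depth $t$ in turn. If all tests vanish at $z$, do nothing. Otherwise choose, among the tests that are nonzero at $z$, a *pivot* of least degree. Subtract multiples of the pivot from the other such tests to make them vanish at $z$. This raises no degree and preserves conditions 1 and 3 and all zeros obtained so far.

Then multiply the pivot by $1-\xi$, where $\xi$ is the indeterminate for the colour of $z$, and reduce using $\xi^2=\xi$. A path ending at depth at most $t$ contains this colour only if its last node has it. So among nodes of depth at most $t$, the multiplication sets the value to zero on those with the colour of $z$ and changes nothing else. Constant terms are also unchanged. By the colour hypothesis, the frontier matrix is unaffected. All tests now vanish at $z$, and the sum of degrees has risen by at most one. This completes stage $t$.

After stage $h$, the frontiers are the nodes of $Y$ and the degrees sum to at most $|B|$. More than $|Y|/2$ tests therefore have degree at most $d$, and these are sound functionals. Their rows in the frontier matrix are independent, so together they are nonzero in more than $|Y|/2$ columns. ∎

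*Proof of Theorem 1.* For (b), fix a witness from Lemma 2 for each step, and put $d=\lceil4(u+1)\ln2h\rceil$. Colour each node by its depth and an independent uniform number in $\{1,\dots,2(u+1)W^2\}$. Thus $R=2(u+1)W^2h$.

In one witness there are at most $|B||Y|\le(u+1)W^2$ pairs of a node of $B$ and a path node of the same depth. The colour hypothesis of Lemma 4 therefore holds with probability at least $1/2$. Some colouring satisfies it for at least $L/2$ steps. In each of these steps, Lemma 4 and its mirror image give a node detected from both sides, so $\rho$ increases. Hence $L\le2(NW)^2(R+1)^{2d}$.

For (a), take $d=0$. Given a flow step, choose a minimal $J$ between $H$ and $H'$ with $\kappa(J)>\kappa(H)$, and any $y\in J\setminus H$. Then $\kappa(J)=\kappa(H)+1\le W$, and $J\setminus\{y\}$ has a cut $B$ of size $\kappa(H)$. Each path of a maximum disjoint family in $J$ meets $B\cup\{y\}$ exactly once. We obtain a witness with $Y=\{y\}$.

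Give these paths distinct channels as in Lemma 4, and consider the corresponding constant tests. Their matrix of values on $B\cup\{y\}$ is nonsingular, since it becomes the identity when the variables along the paths are one and all others zero. Some combination of them therefore vanishes on $B$ but not at $y$. By (1) and induction on depth, it is sound. The same holds from $T$. Thus every step increases $\rho$, which is at most $(NW)^2$. ∎

## 6 The Cost of Finding Counterfactuals

Table 1 summarises the results of this section.

| Task | Planner calls | Scope | Result |
|---|---|---|---|
| Minimum repair | at most $2^{O(\mu(K)\log^3n)}$ | every fixed formula | Theorem 2 |
| Factor $1+\varepsilon$ | at most $n^{O(1)}$ | every fixed formula and $\varepsilon$ | Theorem 3 |
| Minimum repair | at least $2^{\mu(K)/4}$ | one fixed formula, infinitely many $K$ | Theorem 4 |

*Table 1: Deterministic bounds for repairs of finite-horizon problems.*

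For the upper bounds we organise the discovered transitions into nested *pools*. Each pool provides the ports for the next one.

Given a set $Q$ of transitions, consider the graph $D\setminus D[Q]$. Its ports are $S_0$, $T_0$, and the out- and in-neighbourhood of each node of $D[Q]$, all restricted to this graph. There are $N\le2q(K+1)(|Q|+1)$ ports. We take $W=K+1$.

**Lemma 5.** Let $Q\subseteq Q'$, and let $Z$ be a repair of $Q'$. There are port sets $S,T$ of $D\setminus D[Q]$ such that:

1. $D[Z\cap(Q'\setminus Q)]$ meets every $S$–$T$ path in $D[Q'\setminus Q]$;
2. every $S_0$–$T_0$ path of $D$ that avoids $D[Z\cap Q]$ contains an $S$–$T$ path outside $D[Q]$.

*Proof.* Split $D[Q\setminus Z]$ into the set $V^+$ of nodes reachable from $S_0$ within $D[Q'\setminus Z]$ and the remainder $V^-$. Let $S$ consist of $S_0$ and the out-neighbours of $V^+$. Let $T$ consist of $T_0$ and the in-neighbours of $V^-$. Remove $D[Q]$ from both.

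A path contradicting the first claim would make a node of $T_0$ or $V^-$ reachable within $D[Q'\setminus Z]$. Both are impossible.

For the second claim, mark the nodes of the path in $V^+$ and $V^-$ with their signs. Place an additional $+$ before the path and a $-$ after it. Some $+$ is followed by a $-$ as the next mark. The stretch between them is nonempty, again because neither $T_0$ nor $V^-$ is reachable. This stretch is the required path. ∎

The pools are sets $\emptyset=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_r\subseteq X$, all initially empty. They exist only in the analysis. An *update at level $i$* adds to $Q_i$ the transitions of at most $K+1$ paths, and then sets $Q_j\gets Q_i$ for all $j>i$.

**Lemma 6.** Suppose that in any period without updates below level $i$, there are at most $N^2\Lambda_i$ updates at level $i$. Here $\Lambda_i\ge1$, and $N$ is the number of ports given by $Q_{i-1}$. Then the logarithm of the total number of updates is at most

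$$2^{r+1}\sum_{i=1}^r2^{-i}\log(n^{12}\Lambda_i).$$

*Proof.* Put $s_0=1$ and $s_i=n^{12}\Lambda_is_{i-1}^2$. We show by induction that $|Q_i|<s_i$ at all times. A maximal period for level $i$ starts with $Q_i=Q_{i-1}$. Since $N\le4n^2s_{i-1}$, it has at most $16n^4\Lambda_is_{i-1}^2<s_i$ updates at level $i$. Each adds at most $2n^2$ transitions, which gives $|Q_i|<s_i$.

The vector of update counts in the current periods increases lexicographically with every update. So there are fewer than $\prod_is_i$ updates. Expanding the recurrence gives the bound. ∎

**Theorem 2.** On a problem of horizon $h$, with any set of protected transitions, Algorithm 1 makes at most $2^{O(q\,\mu(K)\log^3n)}$ planner calls. This holds for every choice of minimum repairs and returned plans.

*Proof.* Put $r=\lceil\sqrt{2\log K}\rceil+2$. We perform one update for each returned plan. Let $Z$ be the repair of that round, and put $k_i=|Z\setminus Q_i|$.

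Some $i\in\{1,\dots,r\}$ satisfies $k_{i-1}\le2^ik_i$. Indeed, if no $i<r$ does, then $k_{r-1}<K\,2^{-r(r-1)/2}\le1$, so $k_{r-1}=0$ and $i=r$ does.

Fix such an $i$ and put $w=\max\{k_i,1\}$. There are $w$ disjoint $S_0$–$T_0$ paths over discovered transitions that avoid $D[Z\cap Q_i]$. If $k_i\ge1$, they come from Lemma 1. If $k_i=0$, the plan just returned gives one. Update level $i$ with these paths.

Apply Lemma 5 to $Q_{i-1}\subseteq Q_i$ as they were before the update. Its cut has at most $qk_{i-1}\le q2^iw$ nodes. The added paths contain $w$ disjoint $S$–$T$ paths that avoid this cut. So the update changes $D[Q_i\setminus Q_{i-1}]$ by a $q2^i$-step.

Theorem 1(b) allows $\log\Lambda_i=O(q2^i\log^2n)$. By Lemma 6, the logarithm of the number of updates is $O(qr2^r\log^2n)$, which is $O(q\,\mu(K)\log^3n)$. ∎

If a small error is allowed, constantly many pools suffice. The planner is now run on the product of $P$ with the automaton, so that one call finds an $S_0$–$T_0$ path avoiding a given set of nodes of $D$.

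**Theorem 3.** Let $0<\varepsilon\le1$. On a problem of horizon $h$, with any set of protected transitions, $n^{O((q/\varepsilon)^q)}$ planner calls suffice to find a repair within a factor $1+\varepsilon$ of the minimum, or to report correctly that no repair has size at most $K$.

*Proof.* Replace steps 3 and 4 of Algorithm 1 as follows. Put $w=\lfloor\varepsilon|Z|\rfloor+1$. In $D\setminus D[Z]$, find either $w$ disjoint $S_0$–$T_0$ paths or a minimum cut with fewer than $w$ nodes.

In the first case, add the paths' transitions to $X$ and repeat. In the second, return $Z$ together with the transitions of the cut. The cut has at most $K$ nodes, so none is protected. The result is a repair of size at most $(1+\varepsilon)|Z|$, and $|Z|$ is a lower bound on the optimum.

The paths or the cut can be found with $O(w^2h)$ calls. Maintain the union of the paths found in this round, and ask for a path avoiding $D[Z]$ and the union's minimum cut closest to $S_0$. While the flow value is unchanged, fix a maximum family of disjoint paths. Every later minimum cut is also an earlier minimum cut. So each call moves the closest cut forward on some path of the family and backward on none. This happens at most $wh$ times per flow value.

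To count rounds, put $r=\lceil q\ln(q/\varepsilon)\rceil+1$ and $k_i=|Z\setminus Q_i|$. In each round that adds paths, perform one update:

- If some $1\le i<r$ has $q(k_{i-1}-k_i)<k_{i-1}$, update level $i$ with the $k_{i-1}$ paths that Lemma 1 gives for $Q_{i-1}$.
- Otherwise $qk_{r-1}\le q\,e^{-(r-1)/q}|Z|\le\varepsilon|Z|<w$. Update level $i=r$ with the $w$ new paths.

In both cases the paths outnumber the $q(k_{i-1}-k_i)$ nodes of the cut in Lemma 5. The update is therefore a flow step. Theorem 1(a) allows $\Lambda_i=(K+1)^2$, and Lemma 6 gives $n^{O(2^r)}$ rounds. Finally, $2^r\le4(q/\varepsilon)^q$. ∎

We now show that the function $\mu$ is necessary. A *black-box* algorithm knows everything about $P$ except its preconditions. In one call it names any set of action sequences and receives a valid plan from that set, or learns that there is none. Let

$$\psi_0=\neg\Bigl(\neg(\mathsf a\lor\mathsf b)\ \mathcal U\ \bigl(\mathsf a\land(\neg\mathsf c\ \mathcal U\ (\mathsf b\land\bigcirc\Box\neg(\mathsf a\lor\mathsf b)))\bigr)\Bigr).$$

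**Lemma 7.** Let $m=2^{r+1}$, and let $\varphi(x,y)$ be a propositional formula with $|x|=m$. There is a budget $K=2^{\Theta(r^2)}$, depending only on $r\ge1$, with $\mu(K)\le4m$. In time polynomial in $K$ and $|\varphi|$, one can build a problem such that:

1. its horizon is polynomial in $m$ and $|\varphi|$;
2. it has $K+1$ transition-disjoint plans satisfying $\psi_0$;
3. it has a repair for $\psi_0$ of size at most $K$ exactly when $\exists x\forall y\,\varphi$ holds.

The last property holds both for $U=\emptyset$ and when $U$ is one of the plans in item 2.

*Proof.* We first build a weighted acyclic graph with source $s$ and target $t$. Each level of the construction combines two choices of $2^{i-1}$ bits into one choice of $2^i$ bits.

*Selectors.* A *selector of level $i$* is a complete binary tree on the strings of length at most $2^i$, with all tree vertices labelled $\mathsf c$. An *outward* selector is directed away from its root, which has an arc from $s$. An *inward* selector is directed towards its root, which has an arc to $t$.

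Subdivide each tree edge into three arcs by two unlabelled vertices, and call the middle arc a *gate*. For a nonempty string $\sigma$, let $e_\sigma$ be the gate between the *sibling* of $\sigma$ and its parent. A leaf is *open* if no gate between it and the root has been deleted. Deleting $e_\sigma$ for all nonempty prefixes $\sigma$ of a leaf leaves exactly that leaf open.

Start with one outward and one inward selector of level $r$. Give each selector of level $i\ge1$ its own two *controllers*, an outward and an inward selector of level $i-1$. There are thus $2^{r+1-i}$ selectors of level $i$.

Gates of level $i$ have weight $\omega_i$, where $\omega_r=1$ and $\omega_i=2^{i+2}\omega_{i+1}$. The *allowance* of a selector of level $i$ is $2^i\omega_i$. Let $K$ be the sum of all allowances, and give every arc other than a gate weight $K+1$. Since $2^j\omega_j=\omega_{j-1}/2$, we have

$$\sum_{j>i}2^j\omega_j<\omega_i.\tag{2}$$

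Moreover, $\omega_0=2^{r(r+3)/2}$ and $\omega_0\le K\le2^{r+2}\omega_0\le2^{(r+3)^2/2}$. Hence $\mu(K)\le2^{r+3}=4m$.

*Links.* Below, the vertices named $a$ and $b$ are fresh and are labelled $\mathsf a$ and $\mathsf b$, respectively.

- For each selector of level $0$, add a route from $s$ through a vertex $a$, the gate $e_0$, the gate $e_1$ and a vertex $b$ to $t$.
- For each gate $e_\sigma$ of a selector of level $i\ge1$, add an arc from a vertex $a_\sigma$ to its tail and an arc from its head to a vertex $b_\sigma$. Whenever $\sigma$ is a prefix of $x_1x_2$, with $|x_1|=|x_2|=2^{i-1}$, join leaf $x_1$ of the outward controller to $a_\sigma$, and join $b_\sigma$ to leaf $x_2$ of the inward controller.
- For each $x=x_1x_2$ with $|x_1|=|x_2|=2^r$, join leaf $x_1$ of the top outward selector to a vertex $a_x$, and join a vertex $b_x$ to leaf $x_2$ of the top inward selector. For each $y$ with $\varphi(x,y)$ false, add a route from $a_x$ to $b_x$ through an unlabelled vertex $(x,y)$.
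- Add an arc from $s$ to $t$.

Paths visit outward selectors in increasing order of level and then inward selectors in decreasing order. The graph is therefore acyclic. Its paths have $O(m)$ arcs and visit at most one vertex $a_x$ of the third kind of link.

A path violates $\psi_0$ exactly when it meets a single $\mathsf a$ and then a single $\mathsf b$, with no tree vertex between them. For each $\sigma$, the pairs $(x_1,x_2)$ whose concatenation extends $\sigma$ form a Cartesian product. So $a_\sigma$ and $b_\sigma$ connect only the intended pairs of leaves. It follows that deleting a set of gates blocks all violating paths exactly when:

- **(R0)** every selector of level $0$ loses a gate;
- **(R1)** whenever leaves $x_1,x_2$ of a selector's outward and inward controllers are open, it loses $e_\sigma$ for every nonempty prefix $\sigma$ of $x_1x_2$;
- **(R2)** whenever leaves $x_1,x_2$ of the top selectors are open, $\forall y\,\varphi(x_1x_2,y)$ holds.

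*Completeness.* Suppose that $\forall y\,\varphi(x,y)$ holds. Assign the halves of $x$ to the top selectors, and recursively assign the halves of each selector's string to its controllers. In each selector, delete $e_\sigma$ for the nonempty prefixes of its string. This costs $K$ and satisfies all three conditions.

*Soundness.* Consider a deletion of weight at most $K$ that blocks all violating paths. It deletes only gates. Call a selector *shut* if it has no open leaf. Call it *primary* if it is shut and has no shut controller.

By (R0) and (R1), a selector with no shut controller spends at least its allowance. A primary selector of level $i$ spends at least $\omega_i$ more. A selector that spends less than its allowance has a shut controller, and so is controlled, directly or indirectly, by a primary selector.

A selector of level $i$ controls in this way exactly one selector of each higher level. By (2), the excess of a primary selector is larger than the total allowance of those it controls. If any selector were shut, a primary one would exist, and the total cost would exceed $K$. Thus both top selectors have open leaves, and (R2) gives $\exists x\forall y\,\varphi$.

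*Encoding.* Name the vertices by bit strings that record their type, their selector, and the strings $\sigma$, $x$ or $y$ that index them. Let the two ends of a gate differ in one fixed bit. Labels and arcs are described by formulas of size polynomial in $m$ and $|\varphi|$, since they involve only string comparisons and $\varphi$.

A planning state holds a vertex name, a buffer, a program counter and the fluents $\mathsf a,\mathsf b,\mathsf c$. A gate of level $i$ is crossed by one action, present in $\omega_i$ copies. Any other arc is crossed by a fixed-length routine whose actions have $K+1$ copies each. The routine clears the labels, guesses a name in the buffer bit by bit, and checks the arc formula. It then copies the name, clears the buffer and sets the new label.

Initially the name is $s$. The goal is that the name is $t$ and no routine is running. The intermediate states are unlabelled and do not affect $\psi_0$. Disabling at most $K$ transitions changes the possible state sequences only where all copies of a gate are disabled. The arc from $s$ to $t$ gives the $K+1$ disjoint compliant plans. ∎

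**Theorem 4.** For the formula $\psi_0$ and infinitely many $K$, every deterministic black-box algorithm that decides whether a repair of size at most $K$ exists makes at least $2^{\mu(K)/4}$ calls on some problem of horizon $h\le K$. This holds with one protected plan or with no protected transitions.

*Proof.* Use Lemma 7 with no variables $y$. Let $P_\bot$ come from the constantly false formula, and let $P_x$ come from the formula that is true only at $x$. Their horizon is polynomial in $m$, hence at most $K$ for large $r$. They differ only in their preconditions. The plans of $P_x$ are the plans of $P_\bot$ that avoid $a_x$.

Answer all calls according to $P_\bot$. After fewer than $2^m$ calls, some $a_x$ has appeared in no returned plan. All answers are then also correct for $P_x$. But $P_x$ has a repair of size at most $K$, and $P_\bot$ does not. Finally, $m\ge\mu(K)/4$. ∎

The same threshold appears when algorithms may inspect the problem. Let $\mathrm{REPAIR}_\psi$ ask whether a repair of size at most $K$ exists. The input consists of $P$, formulas defining $U$, and unary numbers $K$ and $h$, with the promise that $P$ has horizon $h$.

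**Corollary 1.** Let $z$ denote the input length.

1. For fixed $\psi$, $\mathrm{REPAIR}_\psi$ is solvable in time $2^{O(\mu(z)\log^3z)}=2^{z^{o(1)}}$ with an NP oracle.
2. For fixed $\psi$ and $\varepsilon$, the task of Theorem 3 is solvable in polynomial time with an NP oracle.
3. $\mathrm{REPAIR}_{\psi_0}$ is $\Sigma_2^p$-hard under reductions running in time $z^{O(\log z)}$.
4. No $\mathrm{REPAIR}_\psi$ is $\Sigma_2^p$-hard under reductions running in time $z^{o(\log z)}$, unless every problem in $\Sigma_2^p$ is solvable in time $2^{z^{o(1)}}$ with an NP oracle.

*Proof.* An NP oracle can find plans of length at most $h$ and minimum repairs of an explicit set $X$. Items 1 and 2 thus follow from Theorems 2 and 3. For item 3, pad the existential variables of an $\exists\forall$ formula to a power of two and apply Lemma 7, where $K=m^{O(\log m)}$. Item 4 follows from item 1, because $\mu(z^{o(\log z)})=z^{o(1)}$. ∎

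## 7 Discussion

For finite horizons and a protected plan, the simplest counterexample-guided loop is nearly optimal in the worst case. The two bounds reflect the same trade-off. The number of relevant transitions can square from one level to the next, and at level $i$ this costs a factor of about $2^i$ in the budget. A budget $K$ pays for about $\sqrt{2\log K}$ levels.

By Proposition 1, the exact bounds also apply to $\mathrm{CSEP}_\forall(C_{act})$ itself on finite-horizon problems with $K+1$ transition-disjoint plans. They do not determine the complexity of that problem without these restrictions.

Choosing which plan survives is a separate source of hardness. Suppose that edits may only disable transitions and that any plan may be the survivor. Given $\varphi(x,y)$ with $|x|=m$, build a problem that first chooses $x$, with one action per bit value. It then either finishes, or sets $\mathsf a$, guesses $y$ and finishes if $\varphi(x,y)$ is false. All actions after the choice of $x$ have $m+1$ copies.

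If $\forall y\,\varphi(x,y)$ holds, disabling the $m$ deviations from $x$ enforces $\Box\neg\mathsf a$. If there is no such $x$, then whichever choice of $x$ survives has a violating continuation that $m$ edits cannot block. This variant is thus $\Sigma_2^p$-hard under polynomial reductions. Item 4 of Corollary 1 shows that naming the plan to keep avoids such hardness, under the stated complexity assumption.

## 8 Future work

Lemma 4 processes nodes in order of depth, and we do not know whether Theorem 1(b) extends to cyclic graphs whose simple paths are short. The polylogarithmic gap in the exponent also remains open, as does the best dependence on $q$ and $\varepsilon$ in Theorem 3. Finally, our bounds are asymptotic. Algorithm 1 needs only a planner and an optimisation solver, so its behaviour on benchmark domains could be tested directly.
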